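# One Time Scale Suffices: Nearly Fair and Heavy-Traffic Optimal Load Balancing by a Reward-Inaction Automaton

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yazidi, Hassan, Hammer and Oommen proposed a two-time-scale Learning Automaton (LA) that equalizes response times across servers, and analyzed it with every queue in steady state. We study the closed loop, in which a response time becomes known only when the job leaves. Arrivals are Poisson, and a fixed number $r$ of first-come-first-served exponential servers have unknown rates. We keep their reward-inaction update with barriers, discard the estimates, and reward a job of response time $s$ with probability $(1+s)^{-\beta}$. Suppose that the barrier is below the slowest server's share of the capacity. For every $0<\beta<1$ and every fixed step size, the system is then stable at all loads below capacity. As the spare capacity $\varepsilon$ vanishes, the mean response time exceeds the lower bound $1/\varepsilon$ by at most a polylogarithmic term, whereas the two-time-scale equilibrium gives $r/\varepsilon$. The response times that a job would obtain at the different servers become proportional to explicit constants, which tend to one as the barrier tends to zero. For $\beta\ge1$, no such limit law holds. The main tool is a passivity inequality for a queue with its exact feedback delay. It also proves that inverse-latency weighting with barriers is heavy-traffic optimal for several non-communicating dispatchers, under a resource pooling condition.**

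***Index Terms*—Learning Automata, Fair Load Balancing, Heavy Traffic, Delayed Feedback.**

## I. Introduction

Load Balancing (LB) in a cloud must often be done without knowing how fast the servers are. The most accessible signal is the response time of a finished job. Yazidi *et al.* [17] asked whether an LA can use this signal to give users the same quality of service at every server.

Their analysis treats each server as a stationary $M/M/1$ queue. Let $\lambda$ be the arrival rate, $\mu_j$ the service rates, $\mu=\sum_j\mu_j$ and $\varepsilon=\mu-\lambda$. At their equilibrium, every server has spare capacity $\varepsilon/r$ and mean response time $r/\varepsilon$. A single server of rate $\mu$ would give $1/\varepsilon$.

Two questions remain. The first is whether such an automaton can stabilize the actual queues. Servers do become temporarily overloaded in the experiments of [17], and the longer a queue grows, the older its feedback is. The second is whether an automaton must pay the factor $r$ for fairness. We show that, with a suitable reward, it is stable and does not pay this factor.

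### A. Distinctive Properties of the Solution

1) No rate, queue length or response time is stored, and the step size need not be small. With step size one, the dispatcher is an automaton with $r$ states.
2) Only rewards are communicated. In heavy traffic, a fraction $O(\varepsilon^\beta)$ of the jobs produce one.
3) The feedback delay is the queueing delay itself. It is never treated as small or constant.

### B. Contributions of the Paper

All results concern Poisson arrivals and a fixed set of exponential servers. The first three assume a barrier $p_{min}<\min_j\mu_j/\mu$.

- For $0<\beta<1$, the automaton is stable whenever $\lambda<\mu$ (Theorem 1).
- For $0<\beta<1$, it is delay optimal in heavy traffic, and fair there up to an explicit factor $1+O(p_{min})$ (Theorem 2).
- The limit law behind this fairness fails for all $\beta\ge1$ (Theorem 3).
- Weighting servers by the inverse of the last response time, with barriers, is stable and heavy-traffic optimal for several dispatchers whose access graph permits resource pooling (Theorem 4).

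### C. Organization of the Paper

Sections II and III review earlier work and the automaton. Section IV gives the scheme and its analysis. Section V treats several dispatchers and compares the schemes, and Section VI concludes.

## II. Background and Related Work

Routing automata whose penalty probabilities depend on their action probabilities were studied by Srikantakumar and Narendra [16]. Borkar and Kumar [3] equalized delays by a two-time-scale scheme, and Purkayastha and Baras [15] analyzed ant routing, which favors routes with small estimated delay. Like [17], these works rely on slow learning.

Foschini [8] showed that shortest-expected-delay routing pools the servers in heavy traffic. That policy needs queue lengths and service rates. When the rates are unknown, Choudhury *et al.* [6] learn the best random split, and van Kempen *et al.* [11] learn shortest-expected-delay routing for two servers with observed queues.

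The closest results on limited information are the following. Gamarnik, Tsitsiklis and Zubeldia [9] obtain maximal stability for unknown rates with $\lceil\log_2r\rceil$ bits of memory and an arbitrarily small message rate. Heavy-traffic optimality with few messages is proved in [12], [19], and for several dispatchers in [18]. These policies are built on queue-length reports. With step size one, and subject to the barrier condition, our scheme uses the memory of [9] and adds optimal delay and near fairness, without such reports.

Atar and Lipshutz [1] study routing on delayed queue-length information. When the delay is generated by the queue itself, rate control can sustain oscillations, as Balázs shows [2]. Peet and Lall [14] used passivity methods for congestion control with a fixed delay. We have not found the inequality of Lemma 1 in the literature.

We borrow from Bramson [4], [5] the strategy of deducing state space collapse from the convergence of a fluid model. The passage from collapse to mean delay follows the drift method of Eryilmaz and Srikant [7].

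## III. Stochastic Learning Automata

An LA chooses among $r\ge2$ actions according to a probability vector $p$. In the linear reward-inaction scheme [13], a reward moves $p$ toward the rewarded action, and a penalty has no effect.

We use the version with barriers from [17]. Fix $\delta=p_{min}\in(0,1/r)$ and $\theta\in(0,1]$, and write
$$p_j=\delta+(1-r\delta)x_j,$$
where $x$ is a probability vector. With $e_j$ the $j$th unit vector, a reward for action $j$ causes the update
$$x\leftarrow(1-\theta)x+\theta e_j. \tag{1}$$
For $\theta=1$, the automaton remembers only the last rewarded action.

## IV. LA Load Balancing Model

### A. Model

Jobs arrive in a Poisson stream of rate $\lambda$ and are dispatched immediately. Server $j$ works in First-Come-First-Served (FCFS) order, with independent exponential service times of rate $\mu_j$. Put $\mu_{min}=\min_j\mu_j$. A departing job is rewarded with a probability that depends only on its response time.

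Let $Q_j$ be the number of jobs at server $j$, and let $N=\sum_jQ_j$. Let $A_j$ be the age of the oldest job at $j$, with $A_j=0$ if there is none. The vector $x$ and the ages of all jobs form a Markov process.

### B. Initialization Criteria

A *run* is either this process started at time $0$ with empty queues and any $x$, or a stationary version defined for all real times. We call the latter a *stationary regime*. Our statements hold for every stationary regime, so uniqueness is not needed. A run started at time $0$ is regarded as empty at negative times.

### C. Details of the Solution: One-Time-Scale LA with Barriers

Fix $\beta>0$ and put $g(s)=(1+s)^{-\beta}$.

**Algorithm 1.**

1. When a job arrives, send it to server $j$ with probability $p_j$.
2. When a job leaves server $j$ with response time $s$, apply (1) with probability $g(s)$. Otherwise, do nothing.

Equivalently, a job reports a reward if it meets an independent Pareto deadline. The reward intensities are
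$$\gamma_j=\mu_j\,g(A_j)\mathbf 1\{Q_j>0\},\qquad \Gamma=\sum_j\gamma_j .$$

The factor $\mu_j$ explains the fairness. Busy servers with equal delays earn rewards in proportion to their speeds, although these speeds are never estimated. The mechanism resembles the self-clocking of TCP [10].

### D. Theoretical Analysis

The letters $c$ and $C$ denote positive constants that may change from line to line.

We begin with a single fluid queue. Its workload is $w$, its input rate relative to capacity is $u$, and the age of the fluid now leaving is $a$. Put $\psi(u)=u-1-\log u$.

**Lemma 1 (Passivity of a FCFS queue).** *Let $w$ be positive, bounded and $C^1$ on $(-\infty,0]$, with $u=1+\dot w>0$. Put $\phi(s)=s+w(s)$, and define $a(t)$ by $\phi(t-a(t))=t$. Let $h>0$ be $C^1$ and nonincreasing on $(0,\infty)$, with $yh(y)$ nondecreasing, and let $H'=h$. Then, for $t_1<t_2\le0$,*
$$\int_{t_1}^{t_2}h(a)\Big(1-\frac1u\Big)dt\le H(w(t_2))-H(w(t_1))+\int_{t_1-a(t_1)}^{t_1}h(w)\psi(u)\,ds .$$

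*Proof.* Since $1-1/u=\int_1^u v^{-2}dv$,
$$h(a)\Big(1-\frac1u\Big)=\int_1^u h(w/v)\frac{dv}{v^2}+\int_1^u\big(h(a)-h(w/v)\big)\frac{dv}{v^2}. \tag{2}$$
By hypothesis, $h(w/v)\le vh(w)$ for $v>1$, and the reverse inequality holds for $v<1$. The first term in (2) is therefore at most $h(w)\log u$. With $\sigma_v=\operatorname{sign}(v-1)$, the second is at most
$$\int_0^\infty\big[\sigma_v\big(h(a)-h(w/v)\big)\big]_+\frac{dv}{v^2}. \tag{3}$$

Fix a positive $v\neq1$. For $s\le t\le\phi(s)$, put
$$y(s,t)=t-s+\frac{\phi(s)-t}{v}>0,\qquad K(s,t)=-\frac{h'(y(s,t))}{v}\ge0 .$$
As $s$ runs from $t-a(t)$ to $t$, $y$ runs from $a(t)$ to $w(t)/v$, with $\partial_sy=(u(s)-v)/v$. Hence
$$h(a(t))-h(w(t)/v)=\int_{t-a(t)}^tK(s,t)\,(u(s)-v)\,ds .$$
As $t$ runs from $s$ to $\phi(s)$, $y$ runs from $w(s)/v$ to $w(s)$, with $\partial_ty=(v-1)/v$. Hence
$$\int_s^{\phi(s)}K(s,t)\,dt=\frac{h(w(s)/v)-h(w(s))}{v-1}\le h(w(s)).$$
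These two relations and Fubini's theorem give
$$\int_{t_1}^{t_2}\big[\sigma_v(h(a)-h(w/v))\big]_+dt\le\int_{t_1-a(t_1)}^{t_2}h(w)\,[\sigma_v(u-v)]_+\,ds .$$

Now $\int_0^\infty[\sigma_v(u-v)]_+v^{-2}dv=\psi(u)$. So the integral of (3) over $[t_1,t_2]$ is at most $\int_{t_1-a(t_1)}^{t_2}h(w)\psi(u)\,ds$. Finally,
$$h(w)\big(\log u+\psi(u)\big)=h(w)(u-1)=\frac{d}{dt}H(w).\qquad\square$$

We next connect the stochastic system to fluid queues. Let $0<\beta<1$ and $\kappa=(1-\beta)/3$. Consider the following processes:

- the arrival count $F_j$ and the departure count $D_j$ of each server;
- the coordinates $x_j$;
- the products $x_j\mathbf 1\{Q_k=0\}$, for $k\ne j$.

Each changes only by jumps of size at most one, at rate at most $\lambda+\mu$. Subtracting its integrated drift gives a martingale $M$.

Let $G_n(t)$ be the event that all these martingales satisfy
$$|M(s')-M(s)|\le n^{-\kappa}\big(\langle M\rangle(s')-\langle M\rangle(s)\big)+n^{2\kappa} \tag{4}$$
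for every integer time $s\in[t-n^2,t]$ of the run and every $s'\in[s,t]$.

Since $e^z-1-z\le z^2$ for $|z|\le1$, the processes $\exp(\pm n^{-\kappa}M-n^{-2\kappa}\langle M\rangle)$ are supermartingales. The maximal inequality and a union bound over $s$ give
$$P(G_n(t)^c)\le Cn^2e^{-n^\kappa}, \tag{5}$$
where $C$ depends only on $r$. The next lemma is a deterministic statement about paths in these events.

**Lemma 2 (Fluid limits).** *Let $0<\beta<1$. Take a sequence $n\to\infty$, arrival rates tending to $\lambda\in(0,\mu]$, and sample paths in $G_n(t_n)$ with $N(t_n)=O(n)$. Observe the $n$th path at time $t_n+nt$, for $t\le0$.*

*Along a subsequence, the rescaled starting time tends to some $\tau\in[-\infty,0]$, $(Q/n,A/n)\to(q,a)$ locally uniformly, and $(x,p)\to(\bar x,\bar p)$ weakly. The function $q$ is Lipschitz and vanishes for $t\le\tau$, and $a$ is continuous. For $t>\tau$, (F1) holds everywhere and (F2)–(F4) hold almost everywhere:*

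- *(F1) $q_j(t)=\lambda\int_{t-a_j(t)}^t\bar p_j\,ds$. In particular, $\lambda\delta a_j\le q_j\le\lambda a_j$.*
- *(F2) $\dot q_j\ge\lambda\bar p_j-\mu_j$, with equality where $q_j>0$.*
- *(F3) If $q_j>0$ and some $q_k=0$, then $\bar x_j=0$.*
- *(F4) If all $q_k>0$, then $\bar x_j=\mu_ja_j^{-\beta}/\sum_k\mu_ka_k^{-\beta}$.*

*Proof.* By (4), each martingale changes by $o(n)$ over a bounded interval of rescaled time. The drifts of $F_j$ and $D_j$ are $\lambda p_j$ and $\mu_j\mathbf 1\{Q_j>0\}$. Weak compactness and the Arzelà–Ascoli theorem give the limits $\bar x$ and $q$, and (F2).

Under FCFS, $Q_j$ is the number of arrivals to $j$ in the last $A_j$ time units. After $\tau$, the limiting arrival count has slope in $[\lambda\delta,\lambda]$. Inverting it gives the convergence of $A_j/n$, the continuity of $a_j$, and (F1).

Let $J\subset(\tau,0]$ be a compact interval on which $q_j>0$. Let $J_n$ be the corresponding unscaled interval, with its left endpoint rounded down to an integer. The drift of $x_j$ is $\theta(\gamma_j-x_j\Gamma)$, and its bracket grows at rate at most $\theta(\gamma_j+x_j\Gamma)$. Put $U=\int_{J_n}\gamma_j$ and $V=\int_{J_n}x_j\Gamma$. Then (4) gives
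$$\theta|U-V|\le1+n^{-\kappa}\theta(U+V)+n^{2\kappa}.$$
On $J$, $n^\beta\gamma_j\to\mu_ja_j^{-\beta}$ uniformly. Since $2\kappa<1-\beta$, it follows that
$$n^{\beta-1}\int_{J_n}x_j\Gamma\ \longrightarrow\ \int_J\mu_ja_j^{-\beta}. \tag{6}$$
If all $q_k>0$ on $J$, then $n^\beta\Gamma\to\sum_k\mu_ka_k^{-\beta}$ uniformly. As $J$ is arbitrary, (6) proves (F4).

For (F3), take $k\ne j$ and $\alpha>\max_Ja_k$. For large $n$, we have $\Gamma\ge\mu_k(\alpha n)^{-\beta}\mathbf 1\{Q_k>0\}$ on $J_n$. By (6),
$$\limsup_n\frac1n\int_{J_n}x_j\mathbf 1\{Q_k>0\}\le C\alpha^\beta\int_Ja_j^{-\beta}.$$
A reward at $k$ cannot increase $x_j$, so the drift of $x_j\mathbf 1\{Q_k=0\}$ is at most
$$\gamma_j+\mu_kx_j\mathbf 1\{Q_k>0\}-\lambda\delta\,x_j\mathbf 1\{Q_k=0\}.$$
This process is bounded, and $U=o(n)$. Therefore
$$\int_{J_n}x_j\mathbf 1\{Q_k=0\}\le C\int_{J_n}x_j\mathbf 1\{Q_k>0\}+o(n).$$
Combining the two estimates gives $\int_J\bar x_j\le C(\max_Ja_k)^\beta\int_Ja_j^{-\beta}$. Shrinking $J$ to a Lebesgue point of $\bar x_j$ at which $a_k=0$ proves (F3). $\square$

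We can now determine the stability region. Write $|q|=\sum_jq_j$.

**Theorem 1.** *Let $0<\beta<1$ and $0<\theta\le1$. A stationary regime exists if and only if $\lambda<\mu$ and $\lambda\delta<\mu_{min}$. In that case, every run satisfies $\sup_tP(N(t)>n)\le Cn^2e^{-n^\kappa}$ for $n\geq1$, where $C$ may depend on $\lambda$.*

*Proof.* In a stationary regime, the up-crossings and down-crossings of each level balance. Thus
$$\lambda P(N=n)\le\mu P(N=n+1),\qquad\lambda\delta P(Q_j=n)\le\mu_jP(Q_j=n+1).$$
A probability mass function on the nonnegative integers cannot be nondecreasing, so both conditions are necessary.

Conversely, let $c=\min(\mu-\lambda,\ \mu_{min}-\lambda\delta)>0$. A fluid limit has $\dot q_k=0$ almost everywhere on $\{q_k=0\}$. By (F2) and (F3), $\frac d{dt}|q|\le-c$ almost everywhere on $\{|q|>0\}$. With $T=2/c$, it follows that $|q(0)|\ge1$ implies $|q(-T)|\ge3$.

We claim that, for all large $n$,
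$$G_n(t)\cap\{N(t)>n\}\subset\{N(t-Tn)>2n\}.$$
Indeed, a sequence of counterexamples would have $N(t_n)\le2n+\lambda Tn+o(n)$. By Lemma 2, it would have a fluid limit with $|q(0)|\ge1$ and $|q(-T)|\le2$, which is impossible.

By (5),
$$P(N(t)>n)\le P(N(t-Tn)>2n)+Cn^2e^{-n^\kappa}.$$
Iterate this with $n,2n,4n,\dots$. The remainder eventually vanishes for a run started empty, and it tends to zero for a stationary run. This proves the tail bound.

Arrivals to $j$ have intensity at least $\lambda\delta$, and $Q_j$ counts those of the last $A_j$ time units. The ages are therefore tight as well. The process is Feller, because its flow and jump maps are continuous and its jump rates are bounded and continuous. The Krylov–Bogolyubov theorem now gives a stationary law. $\square$

For the rest of this section, assume that $\mu\delta<\mu_{min}$. Define
$$\eta_j=\frac{\mu\delta}{\mu_j}\in(0,1),\qquad b_j=\frac{\mu\,(1-\eta_j)^{-1/\beta}}{\sum_k\mu_k(1-\eta_k)^{-1/\beta}} . \tag{7}$$
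The next lemma excludes all persistent oscillations at full load, whatever their amplitude.

**Lemma 3.** *Every fluid limit with $\lambda=\mu$, $\tau=-\infty$ and $|q(0)|=1$ is constant, with $q_j=\mu_jb_j/\mu$ and $a_j=b_j/\mu$.*

*Proof.* *a) Conservation.* By (F2), $\frac d{dt}|q|\ge0$ almost everywhere. If $B=\{j:q_j>0\}$ is nonempty and proper, (F3) gives $\frac d{dt}|q|=\sum_{j\in B}(\mu\delta-\mu_j)<0$. So $B$ is empty or full at almost every time. The derivative is zero in both cases, and hence $|q|\equiv1$.

*b) A lower bound on the queues.* By (F1) and (F4), $\bar x_j\le C(q_k/q_j)^\beta$ for all $j,k$. Hence there are $R>1$ and $c>0$ such that the following holds almost everywhere. If each coordinate in a nonempty proper set $B$ is at least $R$ times each coordinate outside it, then $\sum_{j\in B}\dot q_j\le-c$.

Let $m_i$ be the sum of the $i$ smallest coordinates, so that $m_r=1$. Suppose that $m_{i+1}\ge\ell>0$ at all times. Then the $r-i$ largest coordinates are at least $\ell/r$. Consequently, $\dot m_i\ge c$ almost everywhere on $\{m_i<\ell/(rR)\}$.

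Followed backward from a point of that set, $m_i$ would become negative. Thus $m_i\ge\ell/(rR)$ at all times. By induction, all $q_j$ and $a_j$ are bounded away from zero.

*c) Dissipation.* Put $w_j=q_j/\mu_j$ and $u_j=\mu\bar p_j/\mu_j\in(\eta_j,\mu/\mu_j]$. By (F2) and (F4), $w_j$ is $C^1$ and $u_j=1+\dot w_j$. By (F1), $a_j$ is the age function of Lemma 1.

Let $h_j=(a_j/b_j)^{-\beta}$ and $\zeta_j=h_j(1-\eta_j)/(u_j-\eta_j)$. By (F4) and (7), $\zeta_j$ does not depend on $j$. Since $\sum_j\mu_j(u_j-1)=0$, we have, with equality,
$$\sum_j\mu_j(u_j-1)\zeta_j\ge0. \tag{8}$$
Direct calculation gives
$$h_j\Big(1-\frac1{u_j}\Big)=(u_j-1)\zeta_j+\frac{h_j\eta_j(u_j-1)^2}{u_j(u_j-\eta_j)} .$$
Hence $\sum_j\mu_jh_j(1-1/u_j)\ge c\|u-\mathbf 1\|^2$.

Define $\Lambda(w)=\sum_j\mu_j\int_1^{w_j}(y/b_j)^{-\beta}dy$. Apply Lemma 1 to server $j$ with $h(y)=(y/b_j)^{-\beta}$, and sum with weights $\mu_j$. Since $\psi(u_j)\le C(u_j-1)^2$, we obtain
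$$c\int_{t_1}^{t_2}\|u-\mathbf 1\|^2\le\Lambda(w(t_2))-\Lambda(w(t_1))+C\int_{t_1-C}^{t_1}\|u-\mathbf 1\|^2. \tag{9}$$

*d) Identification.* The right side of (9) is bounded, so $\|u-\mathbf 1\|^2$ is integrable on $(-\infty,0]$. Let $t_1\to-\infty$ along a sequence with $u(t_1)\to\mathbf 1$.

Along it, the last term of (9) tends to zero, and so does $w_j-a_j=\int_{t_1-a_j}^{t_1}(u_j-1)$. Moreover, $h_j/h_k\to1$, because $\zeta_j=\zeta_k$. Since $\sum_j\mu_jw_j=1$, we get $w(t_1)\to b/\mu$.

Now (9) gives $\Lambda(w(t_2))\ge\Lambda(b/\mu)$ for every $t_2$. The function $\Lambda$ is strictly concave, and its gradient at $b/\mu$ is proportional to $(\mu_j)$. So $b/\mu$ is its unique maximizer on $\{\sum_j\mu_jw_j=1\}$, and $w\equiv b/\mu$. $\square$

We come to the main theorem. In a stationary regime, let $MRT$ be the mean response time of all jobs, and let $MRT_j$ be that of the jobs sent to $j$. Let $S_j$ be the response time that an arriving job would obtain at $j$. Poisson arrivals see the stationary law, and given the state, $S_j$ is a sum of $Q_j+1$ exponential variables of rate $\mu_j$.

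**Theorem 2.** *Fix the service rates, $0<\beta<1$, $0<\theta\le1$ and $0<\delta<\mu_{min}/\mu$. For any stationary regimes with $\varepsilon\downarrow0$:*

*(a) $1/\varepsilon\le MRT\le1/\varepsilon+O\big((\log(1/\varepsilon))^{1/\kappa}\big)$.*

*(b) For a single exponential variable $\mathcal E$ of mean one,*
$$\varepsilon(S_1,\dots,S_r)\Rightarrow(b_1,\dots,b_r)\,\mathcal E,\qquad\text{and}\qquad\varepsilon\,MRT_j\to b_j .$$

*(c) The fraction of jobs that are rewarded is $O(\varepsilon^\beta)$.*

*In particular, $\max_jS_j/\min_jS_j$ converges in probability to a constant that is at most $(1-\mu\delta/\mu_{min})^{-1/\beta}$.*

*Proof.* Fix $\xi>0$. Call a state *balanced* if $N>0$ and, for every $j$,
$$|Q_j/N-\mu_jb_j/\mu|\le\xi,\qquad|A_j/N-b_j/\mu|\le\xi .$$
There are $n_0$ and $\varepsilon_0$ such that, for $n\ge n_0$ and $\varepsilon\le\varepsilon_0$, every path in $G_n(0)$ with $N(0)=n$ is balanced at time $0$. Otherwise, counterexamples with $n\to\infty$ and $\varepsilon\to0$ would have a fluid limit contradicting Lemma 3. By (5),
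$$P(N=n,\ \text{not balanced})\le Cn^2e^{-n^\kappa}\qquad(n\ge n_0,\ \varepsilon\le\varepsilon_0). \tag{10}$$

Let $I=\sum_j\mu_j\mathbf 1\{Q_j=0\}$ be the idle capacity. Level crossing gives
$$\lambda P(N=n)=E[(\mu-I)\mathbf 1\{N=n+1\}]. \tag{11}$$
By Theorem 1, $EN<\infty$. Summing (11) with weights $1$ and $n+1$ gives
$$EI=\varepsilon,\qquad\varepsilon EN=\lambda+E[NI].$$

Take $\xi$ so small that balanced states have $I=0$ and all $A_j\ge cN$. Put $L=(2\log(1/\varepsilon))^{1/\kappa}$. By (10),
$$0\le E[NI]\le L\varepsilon+C\sum_{n>L}n^3e^{-n^\kappa}=O(L\varepsilon).$$
Little's law, $MRT=EN/\lambda$, proves (a).

Let $\rho=\lambda/\mu$. By (11), $P(N=n+1)\ge\rho P(N=n)$, and therefore
$$P(N=n)\le(1-\rho)P(N\ge n). \tag{12}$$
It follows that $P(N\ge n)\ge\rho^n$. We may thus couple $N\ge N^0$, where $N^0$ is geometric with mean $\lambda/\varepsilon$. Since $\varepsilon E(N-N^0)=E[NI]\to0$, the variables $\varepsilon N/\mu$ are uniformly integrable and converge in law to $\mathcal E$.

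As $\xi$ can be arbitrarily small, (10) gives $(\varepsilon Q_j/\mu_j)_j\Rightarrow b\,\mathcal E$, with convergence of means. The law of large numbers transfers this limit to $(\varepsilon S_j)_j$. The throughput of server $j$ lies in $[\mu_j-\varepsilon,\mu_j]$, so Little's law gives $\varepsilon MRT_j\to b_j$. This proves (b).

On balanced states, $\Gamma\le CN^{-\beta}$. By (12), each value of $N$ has probability at most $\varepsilon/\mu$. Together with (10), this gives
$$E\Gamma\le C\varepsilon L+C\varepsilon\sum_{1\le n\le1/\varepsilon}n^{-\beta}+C\varepsilon^\beta=O(\varepsilon^\beta),$$
which is (c). The last assertion follows from (b) and (7). $\square$

The lower bound in (a) uses only the fact that the departure intensity is at most $\mu$. It therefore holds for every policy that does not know the service times in advance.

The next theorem shows that the range of $\beta$ is sharp for (b).

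**Theorem 3.** *Let $\beta\ge1$, $0<\theta\le1$ and $0<\delta<\mu_{min}/\mu$. There is no sequence of stationary regimes with $\varepsilon\downarrow0$ along which $\varepsilon(S_1,\dots,S_r)\Rightarrow b'Y$, for a constant vector $b'$ with positive entries and a random variable $Y\in(0,\infty)$.*

*Proof.* Suppose that there is one, and put $n=1/\varepsilon$ and $q=Q/n$. By the law of large numbers, $q\Rightarrow(\mu_jb'_j)_jY$. Let $\Pi$ be the orthogonal projection onto the hyperplane perpendicular to $(\mu_jb'_j)_j$. Then $q$ is tight in $(0,\infty)^r$, and $\Pi q\to0$ in probability.

Put $d=(\lambda p_j-\mu_j)_j$, and define $T=T(p)>0$ by
$$\frac{T\|d\|}{n}+\frac T{n^2}+\frac T{n^\beta}=1. \tag{13}$$
Let $p^j$ denote the result of rewarding $j$. Fix a smooth $\chi\ge0$ with compact support in $(0,\infty)^r$.

Recall that $Q_j$ counts the arrivals of the last $A_j$ time units, and that their intensity lies in $[\lambda\delta,\lambda]$. By Poisson tail bounds, outside an event of probability $O(e^{-cn})$,
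$$c\le n^\beta\gamma_j\le C\quad\text{for all $j$, whenever $q$ is near the support of }\chi .$$
Since $T\le n^2$, that event contributes $o(1)$ to the expectations below.

Let $\Phi_p$ be $\chi$ times a polynomial of degree at most two, with coefficients that are bounded measurable functions of $p$. The mean drift of $T(p)\Phi_p(q)$ is zero. Taylor expansion gives
$$E\Big[\frac Tn\,d\cdot\nabla\Phi_p+\frac T{2n^2}\sum_j(\lambda p_j+\mu_j)\partial_j^2\Phi_p+\sum_j\gamma_j\big(T(p^j)\Phi_{p^j}-T(p)\Phi_p\big)\Big]\to0. \tag{14}$$
By (13), all three terms are uniformly bounded off the exceptional event. We make three choices of $\Phi_p$.

First, take $\Phi_p=\chi\|\Pi q\|^2$. The first and third terms tend to zero in probability. The second is at least $c\chi T/n^2-o_P(1)$. As $\chi$ is arbitrary and $q$ is tight, $T/n^2\to0$ in probability.

Second, take $\Phi_p=\chi\,q\cdot\Pi d/\|\Pi d\|$, with $\Phi_p=0$ if $\Pi d=0$. Only $\chi T\|\Pi d\|/n$ survives in (14), so $T\|\Pi d\|/n\to0$ in probability. Since $\sum_jd_j=-1/n$, we have $\|d\|\le C(\|\Pi d\|+1/n)$. Thus $T\|d\|/n\to0$, and (13) gives $T/n^\beta\to1$. Because $\beta\ge1$, it follows that $d\to0$, that is, $p\to(\mu_j/\mu)_j$ in probability.

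Third, a reward at $j$ lowers each other $p_k$ by $\theta(p_k-\delta)$, and $\mu_k/\mu>\delta$. So there is a ball $\mathcal U$ around $(\mu_j/\mu)_j$ such that $p\in\mathcal U$ implies $p^j\notin\mathcal U$ for all $j$. Take $\Phi_p=\chi\mathbf 1\{p\in\mathcal U\}$. The first two terms of (14) tend to zero in probability, and so do the terms containing $p^j$. Hence $E[\Gamma T\chi\mathbf 1\{p\in\mathcal U\}]\to0$. This forces $E\chi(q)\to0$ for every $\chi$, contradicting tightness. $\square$

### E. Summary of the Theoretical Results

For $\beta<1$, many rewards arrive during one long response time. They average the automaton into the routing law (F4), even though $\theta$ is fixed. Lemma 1 shows that the feedback delay cannot sustain an oscillation under this law. Idleness is then almost entirely confined to states with few jobs, which gives the optimal delay. For $\beta\ge1$, rewards are too rare to hold the queues in fixed proportions.

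## V. Several Dispatchers and Comparison Results

### A. Inverse-Latency Weighting

Lemma 1 also applies to a scheme that keeps response times and has no automaton. Dispatcher $i$, one of finitely many, receives an independent Poisson stream of rate $\rho\lambda_i>0$. Here $\sum_i\lambda_i=\mu$, so that $\varepsilon=(1-\rho)\mu$.

Dispatcher $i$ can use a set $\mathcal S_i$ of $r_i$ servers. It stores the response time $\hat s_{ij}$ of its own most recently completed job at $j$, and routes with probabilities
$$p_{ij}=\delta+(1-r_i\delta)\frac{g(\hat s_{ij})}{\sum_{k\in\mathcal S_i}g(\hat s_{ik})},\qquad j\in\mathcal S_i. \tag{15}$$
The dispatchers do not communicate. The state now consists of the $\hat s_{ij}$ and the ages and origins of the jobs.

**Theorem 4.** *Let $0<\beta\le1$ and $\delta>0$. Suppose that the dispatcher–server graph is connected. Suppose also that there are probability vectors $p^0_i$ on $\mathcal S_i$ with all $p^0_{ij}>\delta$ and $\sum_i\lambda_ip^0_{ij}=\mu_j$ for all $j$. Then (15) has a stationary regime for every $\rho<1$. Parts (a) and (b) of Theorem 2 hold, with $\kappa=1/3$ and some positive vector $b$ satisfying $\sum_j\mu_jb_j=\mu$.*

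*Proof.* The arguments for Theorems 1 and 2(a),(b) use the routing rule in three places, which we treat in turn.

*a) Fluid limits.* Define $G_n(t)$ with $\kappa=1/3$, using the departure counts and the arrival counts of each pair $(i,j)$. Then (F1) and (F2) hold with inflow $\rho\sum_i\lambda_i\bar p_{ij}$, which is bounded away from zero.

The limiting departure count of server $j$ has slope $\mu_j$ where $q_j>0$. Almost everywhere else after $\tau$, its slope equals the inflow. It is thus strictly increasing. It also equals the limiting arrival count at time $t-a_j(t)$, so $t-a_j(t)$ is strictly increasing.

The value $\hat s_{ij}$ comes from the last job of $i$ to reach $j$ ahead of all jobs now there. Such arrivals are dense in the limit, so this job's rescaled arrival time tends to $t-a_j(t)$. By strict monotonicity, its rescaled departure time tends to $t$. Hence $\hat s_{ij}/n\to a_j(t)$ for $t>\tau$. So (F3) and (F4) hold within each $\mathcal S_i$, without the factors $\mu_j,\mu_k$.

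For the existence of a stationary law, the $\hat s_{ij}$ must also be tight. This holds because $\hat s_{ij}(t)\le2L$ whenever $A_j(t)<L$ and $i$ sent a job to $j$ during $[t-2L,t-L]$.

*b) Boundary drift.* Let $B$ be a nonempty proper set of servers. Suppose that every dispatcher with a server outside $B$ gives probability $\delta$ to each of its servers in $B$. No dispatcher then sends more to $B$ than under $p^0$, and by connectedness some dispatcher sends strictly less. The inflow to $B$ is therefore below $\sum_{j\in B}\mu_j$, even at $\rho=1$. This replaces the barrier condition in Theorem 1 and in parts a) and b) of Lemma 3.

*c) The vector $b$ and inequality (8).* Put
$$\lambda'_i=\lambda_i(1-r_i\delta),\qquad\eta_j=\frac\delta{\mu_j}\sum_{i:\,j\in\mathcal S_i}\lambda_i,\qquad\nu_j=\mu_j(1-\eta_j)>0.$$
For $z\in\mathbb R^r$,
$$\sum_i\lambda'_i\log\sum_{k\in\mathcal S_i}e^{z_k}-\sum_j\nu_jz_j\ \ge\ \sum_i\sum_{j\in\mathcal S_i}\lambda_i(p^0_{ij}-\delta)\big(\max_{k\in\mathcal S_i}z_k-z_j\big).$$
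The left side is unchanged when a constant is added to all $z_j$. By connectedness, it is coercive modulo constants, so it has a minimizer $z$. Let $b_j$ be proportional to $e^{-z_j/\beta}$, with $\sum_j\mu_jb_j=\mu$.

By the first-order conditions, the numbers $f_{ij}=\lambda'_ib_j^{-\beta}/\sum_{k\in\mathcal S_i}b_k^{-\beta}$, for $j\in\mathcal S_i$, have row sums $\lambda'_i$ and column sums $\nu_j$.

Let $u_j$ be the inflow to $j$ divided by $\mu_j$, and define $h_j$ and $\zeta_j$ as in Lemma 3. With $Z_i=\sum_jf_{ij}h_j/\lambda'_i$, the routing law at $\rho=1$ reads
$$\mu_j(u_j-\eta_j)=h_j\sum_if_{ij}/Z_i .$$
Thus $\zeta_j$ is the harmonic mean of the $Z_i$ with weights $f_{ij}/\nu_j$. Bounding it by the arithmetic mean gives
$$\sum_j\mu_j(u_j-1)\zeta_j=\sum_j\nu_j(h_j-\zeta_j)\ge\sum_j\nu_jh_j-\sum_i\lambda'_iZ_i=0,$$
which is (8).

At a limit point with $u=\mathbf 1$, we have $\zeta=h$, so equality holds between the means. Then $h_j=Z_i$ whenever $j\in\mathcal S_i$, and connectedness makes all $h_j$ equal. This is what part d) of Lemma 3 requires.

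Lemma 1 and the strict concavity of $\Lambda$ both include $\beta=1$. The remaining steps are unchanged. $\square$

### B. Comparison in Terms of Fairness

For one dispatcher, (15) gives $b_j\propto(\mu_j-\mu\delta)^{-1/\beta}$, so jobs at slow servers wait markedly longer. The table evaluates the limits as $\varepsilon\to0$ for the three servers of [17], with rates $50$, $33.33$ and $25$, and $p_{min}=0.01$. The entries come from the formulas; no simulation is involved.

| Scheme | $\lim\varepsilon\,MRT$ | $\lim\max_jMRT_j/\min_jMRT_j$ |
|---|---|---|
| Equilibrium split of [17] | 3 | 1 |
| Inverse-latency weighting, $\beta=1$ | 1 | 2.045 |
| Algorithm 1, $\beta=0.9$ | 1 | 1.025 |

## VI. Conclusion

For exponential FCFS servers and a small enough barrier, a reward-inaction automaton needs no second time scale. With a Pareto deadline of exponent below one, it is stable at every load below capacity, and it is delay optimal and nearly fair in heavy traffic. Fairness becomes exact when the barrier tends to zero after the heavy-traffic limit is taken.

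We have not treated general service times, a growing number of servers, or several automata that each see only their own rewards. We also do not know how far Theorem 4 extends beyond $\beta=1$.

## References

[1] R. Atar and D. Lipshutz. Heavy traffic limits for join-the-shortest-estimated-queue policy using delayed information. *Mathematics of Operations Research*, 46, 2021.

[2] I. Balázs. Slowly oscillating periodic solutions in a queueing-delay system. arXiv:2612.35171, 2026.

[3] V. S. Borkar and P. R. Kumar. Dynamic Cesaro-Wardrop equilibration in networks. *IEEE Transactions on Automatic Control*, 48, 2003.

[4] M. Bramson. Convergence to equilibria for fluid models of FIFO queueing networks. *Queueing Systems*, 22, 1996.

[5] M. Bramson. State space collapse with application to heavy traffic limits for multiclass queueing networks. *Queueing Systems*, 30, 1998.

[6] T. Choudhury, G. Joshi, W. Wang, and S. Shakkottai. Job dispatching policies for queueing systems with unknown service rates. arXiv:2106.04707, 2021.

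[7] A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems*, 72, 2012.

[8] G. J. Foschini. On heavy traffic diffusion analysis and dynamic routing in packet switched networks. In *Computer Performance*. North-Holland, 1977.

[9] D. Gamarnik, J. N. Tsitsiklis, and M. Zubeldia. Stability, memory, and messaging tradeoffs in heterogeneous service systems. arXiv:2007.07219, 2020.

[10] V. Jacobson. Congestion avoidance and control. In *Proceedings of ACM SIGCOMM*, 1988.

[11] S. van Kempen, J. Sanders, F. Sloothaak, and M. G. Wolf. Learning Adaptive SED for heterogeneous load balancing. arXiv:2609.06881, 2026.

[12] Y. Luo and M. Zubeldia. Heavy-traffic optimality of Skip-the-Longest-Queues in heterogeneous service systems. arXiv:2503.02982, 2025.

[13] K. S. Narendra and M. A. L. Thathachar. *Learning Automata: An Introduction*. Prentice-Hall, 1989.

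[14] M. Peet and S. Lall. Global stability analysis of a nonlinear model of Internet congestion control with delay. *IEEE Transactions on Automatic Control*, 52, 2007.

[15] P. Purkayastha and J. S. Baras. Convergence results for ant routing algorithms via stochastic approximation. *ACM Transactions on Autonomous and Adaptive Systems*, 8, 2013.

[16] P. R. Srikantakumar and K. S. Narendra. A learning model for routing in telephone networks. *SIAM Journal on Control and Optimization*, 20, 1982.

[17] A. Yazidi, I. Hassan, H. L. Hammer, and B. J. Oommen. Achieving fair load balancing by invoking a learning automata-based two time scale separation paradigm. *IEEE Transactions on Neural Networks and Learning Systems*, 32, 2021.

[18] X. Zhou, N. Shroff, and A. Wierman. Asymptotically optimal load balancing in large-scale heterogeneous systems with multiple dispatchers. arXiv:2002.08908, 2020.

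[19] X. Zhou, F. Wu, J. Tan, Y. Sun, and N. Shroff. Designing low-complexity heavy-traffic delay-optimal load balancing schemes: Theory to algorithms. arXiv:1710.04357, 2017.
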